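# The optimal depth of mesa-optimization in causal linear Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacks of causally masked linear attention layers can solve a ridge regression problem on every prefix of their input. The construction of von Oswald et al. does this by Chebyshev iteration, which takes $O(\sqrt\lambda\log(\lambda/\epsilon))$ layers for error $\epsilon$ when the condition number is at most $1+\lambda$. We determine the optimal depth for the same layers and the same tokens, with width unrestricted. For networks that must work at all sequence lengths it is $\Theta(\log\lambda+\sqrt{\log(1/\epsilon)})$, in every dimension. At fixed $\lambda$, the best error at depth $k$ is therefore $2^{-\Theta(k^2)}$. This is faster than every linear rate and slower than Newton's iteration. More generally, if each token binds $w$ consecutive observations, the best error is $2^{-\Theta(k^w)}$. For networks with biases we also find the optimal depth at every finite sequence length.

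---

One explanation of in-context learning is that a Transformer runs an optimization algorithm in its forward pass. Von Oswald et al. [1] developed this explanation for autoregressive models. Their main theoretical result, Proposition 2 of [1], shows that linear attention layers can approximately solve the least-squares problems attached to all prefixes of a sequence at once. Each layer performs one step of a Richardson or Chebyshev iteration. Later analyses and sequence layers also rely on Richardson [2], conjugate gradient [3] or Chebyshev [4] iterations.

Without the causal mask, much faster algorithms are known. Transformers can then run variants of the Newton–Schulz iteration [5], and depth $O(\log\kappa+\log\log(1/\epsilon))$ suffices at condition number $\kappa$ [6–8]. These iterations spread one matrix, common to all tokens, over the sequence. In the autoregressive problem every position has its own matrix to invert.

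Here we determine, up to constant factors, how many layers the autoregressive problem requires in the model of [1]. The logarithmic dependence on the condition number can be recovered. The doubly logarithmic dependence on the accuracy cannot be recovered on long sequences, at any width. The rate that replaces it is set by the number of observations bound into each token.

## Results

Let $s_1,\dots,s_T\in\mathbb R^d$ be observations, put $s_t=0$ for $t\le0$, and let $S_t$ have columns $s_1,\dots,s_t$. For $\lambda\ge1$ write
$$
\mu=1/\lambda,\qquad A_t=S_tS_t^\top+\mu I,\qquad R_t=A_t^{-1}.
$$
As in [1], the goal is to compute the preconditioned inputs $H_t^*s_t=R_{t-1}s_t$ for all $t$. One further attention head multiplies them by $\sum_{i\le t}s_is_{i-1}^\top$ and yields the ridge prediction of $s_{t+1}$.

A sequence is *admissible* if $\sum_t\|s_t\|^2\le1$. Each $A_t$ then has condition number at most $1+\lambda$. This normalization fixes the scale: a bound $\|S_T\|_{\mathrm F}\le B$ reduces to it with $\lambda B^2$ in place of $\lambda$. If only the spectral norm of $S_T$ is bounded by one, our upper bounds hold with $O(\log d)$ additional layers.

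We study attention-only networks whose $k\ge1$ layers have the form
$$
e_t\leftarrow e_t+\sum_hP_h\sum_{i\le t}(W_{h,v}e_i)(W_{h,k}e_i)^\top W_{h,q}e_t. \tag{1}
$$
The output is a linear function of the last-layer token. A network has *window* $w$ if its initial token is a fixed linear function of $(1,s_t,\dots,s_{t-w+1})$. It is *bias-free* if the constant coordinate is unused. The construction in [1] is bias-free with $w=2$.

The *size* of a network is its token dimension plus its total number of heads. Its *error* is the supremum of the Euclidean distance between its output and $H_t^*s_t$, over admissible sequences and $t\le T$. We write $T=\infty$ when one network must serve all lengths. Arithmetic is exact, and $\log$ has base two.

### Token binding determines the optimal depth

**Theorem (Optimal depth).** *Fix $w\ge1$. Let $d\ge1$, $\lambda\ge1$, $0<\epsilon\le1/16$ and $2\le T\le\infty$.*

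*(i) The least depth of a window-$w$ network with error at most $\epsilon$ is*
$$
\Theta\Big(\log\lambda+\log\log\tfrac1\epsilon+\min\big\{\log T,\ (\log\tfrac1\epsilon)^{1/w}\big\}\Big).
$$

*(ii) If $T\ge\log(1/\epsilon)$, the least depth of such a bias-free network is*
$$
\Theta\Big(\log\lambda+(\log\tfrac1\epsilon)^{1/w}\Big).
$$

*The implied constants depend only on $w$.*

For $w=2$, this replaces the Chebyshev depth $O(\sqrt\lambda\log(\lambda/\epsilon))$ by $O(\log\lambda+\sqrt{\log(1/\epsilon)})$ and excludes any further improvement in order. The theorem follows from the next three propositions, which are proved in *Methods*.

### A superlinearly convergent mesa-optimizer

**Proposition 1 (Upper bound at all lengths).** *There is an absolute constant $C$ with the following property. For all integers $w,m\ge1$ and $n\ge\log(6\lambda^2)$, some bias-free window-$w$ network has depth at most $C(n+wm)$, size at most $(dwm2^n)^C$, and error at most*
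$$
2^{-nm^{w-1}}
$$
*for $T=\infty$.*

When $w=2$ the algorithm has two stages. The first uses $O(n)$ layers to produce keys and values whose running sums approximate the whole matrix $H_t^*$ within $2^{-n}$. The second uses these sums as a preconditioner, and gains about $n$ bits of accuracy every two layers.

The difficulty lies in the first stage. The increment of a nonlinear function of a running sum depends on the value of that sum at time $t-1$, whereas (1) only exposes its value at time $t$. We recover the earlier value approximately by building sharp thresholds in the accumulated input energy.

The network is wider than the $O(d)$-dimensional one of [1]. For $w=2$, optimal depth is reached at size $(d\lambda)^{O(1)}2^{O(\sqrt{\log(1/\epsilon)})}$, which is subpolynomial in $1/\epsilon$. For $w=3$ and fixed $\lambda$, we also obtain error $2^{-\Omega(k^2)}$ with two heads per layer and token dimension $O(kd)$.

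### The causal mask rules out Newton's rate

**Proposition 2 (Lower bound at any width).** *Suppose a window-$w$ network of depth $k$ has error at most $\epsilon\le1/16$ at length $T\ge2$.*

*(a) We have $3^k+2\ge\frac12\sqrt\lambda\,\ln\frac1{3\epsilon}$.*

*(b) Put $r=(2k+1)^{w-1}+2$. If $T>4w9^k$, or if the network is bias-free and $T>wr$, then*
$$
\epsilon\ge\lambda^{-1/2}\,2^{-C_wk^w},
$$
*where $C_w$ depends only on $w$.*

Part (a) is a standard degree argument, in the manner of Gatmiry et al. [9]. It leaves room for doubly exponential convergence, because the output can have degree $3^k$.

Part (b) uses the mask. On a periodic input, the output is a polynomial in the number of elapsed periods, so we can evaluate it at *minus one* period. This runs the network backwards in time. For a fixed number of backward steps, the degree is only polynomial in $k$.

### Biases help on short sequences

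**Proposition 3 (Upper bound at a known length).** *For finite $T\ge2$ and $\epsilon\le1/16$, some window-$1$ network with biases has error at most $\epsilon$ and depth $O(\log T+\log\lambda+\log\log(1/\epsilon))$. Its size is polynomial in $d$, $T$ and its depth.*

This network spends $O(\log T)$ layers computing its own positional encoding. Part (i) of the theorem says that the better of Propositions 1 and 3 is always optimal.

## Discussion

In [1], token binding supplies the input–target pairs of an in-context training set. Our results show that it also controls how fast the resulting problem can be solved. At fixed $\lambda$, each additional bound observation multiplies the number of attainable correct digits by a factor of order $k$. Taking $m=2$ and $w=\lceil\log\log(1/\epsilon)\rceil+1$ in Proposition 1 recovers Newton's rate at all lengths, while no fixed window can do so.

The closest upper bounds concern other architectures. Giannou et al. [7] and Vladymyrov et al. [8] use linear attention without a causal mask. Fu et al. [6] remark that their Newton construction can be adapted to causal attention on long prompts, but it uses nonlinear attention and MLP blocks. Liu et al. [10] implement Newton steps with a tokenwise multiplication primitive.

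Among lower bounds, Gatmiry et al. [9] proved that unmasked networks need depth $\Omega(\log\kappa)$. Ding et al. [11] showed that a particular causal gradient descent construction does not converge to the least-squares solution. Proposition 2(b) identifies a cost of causality that holds for all parameter choices in (1). We are not aware of an earlier bound of this form.

Our results concern worst-case expressivity. They do not show that training finds these networks, and they do not address rounding. The lower bound does not cover MLP blocks, supplied positional encodings, gates, or token shifts between layers. We leave open whether optimal depth can be reached with much smaller width.

## Methods

### Channels and fast weights

A *channel* is a real linear function of the current token, regarded as a sequence in $t$. Every head below writes into fresh coordinates that are initially zero. A channel therefore remains available once it has been computed.

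Fix a delay $0\le j<w$ and put
$$
x_t=s_{t-j},\qquad y_t=\|x_t\|^2,\qquad \tau_t=\sum_{i\le t}y_i\in[0,1].
$$
A *fast weight* is a sequence
$$
Z_t=Z_0+\sum_{i\le t}v_i^\top x_i,
$$
where $Z_0$ is a constant and $v$ is a vector of $d$ channels. Arrays of fast weights are also called fast weights, and we write $\Delta Z_t=Z_t-Z_{t-1}$. Fast weights are closed under affine combinations. Both $\tau_t$ and $\mu I+\sum_{i\le t}x_ix_i^\top$ are fast weights at depth zero.

Given a scalar fast weight $Z$ and a channel $q$, one layer makes $Z_tq_t$ a channel. It uses $d$ heads, whose values are the coordinates of $v$, whose keys are those of $x$, and whose query is $q$. Repeating this, and taking for $q$ the coordinates of $v$, gives the following rule.

**Multiplication rule.** *If $p_t$ is a polynomial of degree $m$ in the time-$t$ values of available fast weights, then $m$ layers make $p_tq_t$ a channel and $\sum_{i\le t}p_i\Delta Z_i$ a fast weight. The added size is polynomial in $d$, $m$ and the number of monomials.*

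Independent computations can share layers. We call a construction *$\eta$-cheap* if it is bias-free, does not depend on $T$, and has depth $O(\log(1/\eta))$ and size $(d/\eta)^{O(1)}$.

We also need *step polynomials*. For fixed $-4<\alpha<\beta<4$ and any $0<\delta\le1/2$, there is a polynomial $p:[-4,4]\to[0,1]$ of degree at most $m=O(\log(1/\delta))$ such that $p\le\delta$ on $[-4,\alpha]$ and $p\ge1-\delta$ on $[\beta,4]$. By Hoeffding's inequality one can take
$$
p(z)=\Pr\big[\mathrm{Bin}(m,\tfrac{z+4}8)\ge m\tfrac{\alpha+\beta+8}{16}\big].
$$

Finally, we use two classical inequalities [12]. Let $p$ have degree at most $m$ and satisfy $|p|\le1$ on $[-1,1]$.

- **Markov:** $|p'|\le m^2$ on $[-1,1]$.
- **Bernstein:** $|p(z)|\le|z+\sqrt{z^2-1}|^m$ for all $z\in\mathbb C$, with the square root chosen to make this modulus at least one.

In particular, the first two derivatives of a step polynomial are bounded by $m^4$ on $[-4,4]$.

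### Sharp thresholds in logarithmic depth

A *clock* is a scalar fast weight with $Z_0=0$, $z_i:=\Delta Z_i\ge0$ and $Z_t\le2/3$ on every admissible sequence. We define three kinds of operations on its increments:
$$
\mathsf A:\ z_i\mapsto\tfrac32z_i(1-Z_i),\qquad
\mathsf B_m:\ z_i\mapsto z_iZ_i^m\quad(m\ge1),\qquad
\mathsf K:\ z_i\mapsto z_i\sum_{a<a'\le i}z_az_{a'}.
$$
Their *costs* are $1$, $m$ and $3$. By the multiplication rule, each takes at most that many layers. For $\mathsf K$, note that the pair sum equals $Z_i^2-\sum_{a\le i}z_aZ_a$.

All three operations preserve clocks. The operations $\mathsf B_m$ and $\mathsf K$ multiply each increment by a number in $[0,1]$. After $\mathsf A$, the total is at most $\frac32\int_0^{2/3}(1-u)\,du=\frac23$.

**Lemma 1 (Amplification).** *Let $\hat Z=\mathsf A^lZ$, and call $g=(3/2)^l$ the gain. Then*
$$
gz_i(1-2gZ_i)\le\hat z_i\le gz_i,\qquad \hat Z_t\ge\frac{gZ_t}{1+6gZ_t}.
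$$

*Proof.* Write $Z^{(a)}=\mathsf A^aZ$. We have $\hat z_i=gz_i\prod_{a<l}(1-Z_i^{(a)})$ and $\sum_{a<l}Z_i^{(a)}\le2gZ_i$, which gives the first claim.

For the second, assume $Z_t>0$. Since $Z_t^{(a+1)}\ge\frac32Z_t^{(a)}(1-Z_t^{(a)})$,
$$
\frac1{Z_t^{(a+1)}}\le\frac23\Big(\frac1{Z_t^{(a)}}+\frac1{1-Z_t^{(a)}}\Big)\le\frac2{3Z_t^{(a)}}+2.
$$
Iterating gives $1/\hat Z_t\le1/(gZ_t)+6$. ∎

The next lemma says that some short word in these operations concentrates a clock on a prescribed final segment. The word may depend on the input. The network will later run all short words in parallel.

Fix the constants $r_0=2^{-16}$, $\sigma_0=r_0/8$ and $\gamma=r_0/16$.

**Lemma 2 (Concentration).** *There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1/8$, and fix an admissible sequence and times $0\le j<t$ with $\tau_t-\tau_j\ge\eta$. Then some word of total cost at most $C_0\log(1/\eta)$ turns the clock $\gamma\tau$ into a clock $Z$ with $Z_t\ge\gamma/2$ and $Z_j\le\eta^2Z_t$.*

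*Proof.* Call $\sigma=1-Z_j/Z_t$ the *share* of a clock. If $0<Z_t\le\gamma$, we *normalize* the clock by amplifying it with the largest gain such that $gZ_t\le\gamma$. This costs $O(\log(\gamma/Z_t))$. By Lemma 1, it puts the value at time $t$ in $[\gamma/2,\gamma]$ and multiplies the share by at least $1-2\gamma$.

First normalize $\gamma\tau$. This costs $O(\log(1/\eta))$ and leaves $\sigma\ge\eta/2$.

While $\sigma<\sigma_0$, perform the following round. For $i\le t$ put $p_i=z_i/Z_t$ and $F_i=Z_i/Z_t$. Let $b$ be the first index with $F_b\ge1/2$, and put $r=1-F_b$. Then $b\le j$ and $\sigma\le r\le1/2$.

*Case 1: $r\ge r_0$.* Apply $\mathsf B_1$ and normalize. We have
$$
\tfrac12\le\sum_{i\le t}p_iF_i\le(1-r)^2+r\le1-\tfrac{r_0}2,
\qquad
\sum_{j<i\le t}p_iF_i\ge\sigma(1-\sigma).
$$
The round costs $O(1)$. It multiplies the share by at least $(1-r_0/8)^2/(1-r_0/2)\ge1+r_0/4$.

*Case 2: $r<r_0$.* Here $p_b\ge1/4$, and we suppress this large increment. Apply $\mathsf B_m$ with $m=\lceil2\log(1/r)\rceil$, then apply $\mathsf K$, then normalize. Put
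$$
p_i'=p_iF_i^m,\qquad \pi_i=\sum_{a<a'\le i}p'_ap'_{a'}.
$$
Before normalization, the increments are $Z_t^{3m+3}p_i'\pi_i$. Since $F_{b-1}<1/2$ and $mr\le1/2$,
$$
\sum_{i<b}p_i'\le r^2,\qquad p_i/2\le p_i'\le p_i\quad(b\le i\le t).
$$
Hence $\pi_i\le r^2$ for $i\le b$, while
$$
(F_i-F_b)/16\le\pi_i\le r^2+r\le2r\qquad(b<i\le t).
$$
It follows that
$$
\sum_{i\le t}p_i'\pi_i\le3r^2,
\qquad
\sum_{j<i\le t}p_i'\pi_i\ge\frac1{32}\int_{r-\sigma}^ru\,du\ge\frac{\sigma r}{64}.
$$
The same integral bound, applied to $b<i\le t$, gives $\sum_{i\le t}p_i'\pi_i\ge r^2/64$. The value at time $t$ before normalization is thus at least $(\gamma/2)^{3m+3}r^2/64$, so the round costs $O(\log(1/r))$. It multiplies the share by at least $(1-2\gamma)/(192r)\ge1/(256r)\ge r^{-1/2}$.

In both cases, the cost is at most a constant times the logarithm of the factor by which the share grows. Shares never exceed one, so we reach $\sigma\ge\sigma_0$ at total cost $O(\log(1/\eta))$.

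Finally, apply $\mathsf B_m$ and normalize. Before normalization, the value at $t$ is at least $Z_t^{m+1}/(m+1)$ and the value at $j$ is at most $Z_j^{m+1}$. This step costs $O(m)$ and leaves
$$
Z_j/Z_t\le2(m+1)(1-\sigma_0)^{m+1}.
$$
A suitable $m=O(\log(1/\eta))$ makes this at most $\eta^2$. ∎

**Lemma 3 (Threshold).** *For $c\in[0,1]$ and $0<\eta\le1/8$, there is an $\eta$-cheap clock $U$ such that $\Delta U_t\le\eta^{-O(1)}y_t$ and*
$$
\tau_t\le c\ \Rightarrow\ U_t\le\tfrac1{14},
\qquad
\tau_t\ge c+8\eta\ \Rightarrow\ U_t\ge\tfrac17.
$$

*Proof.* Apply all words of cost at most $C_0\log(1/\eta)$ to $\gamma\tau$, in parallel. At most two operations have any given cost, so there are $\eta^{-O(1)}$ words.

For each resulting clock $Z$ and each $c'\in\eta\mathbb Z\cap[c+6\eta,1]$, form the clock with increments $z_i(\tau_i-c')^2$. Amplify it with a gain in $[\eta^{-2}/30,\eta^{-2}/20]$, and call the result $V$. The fast weights $Z-5V$ take values in $[-4,4]$ and serve as tests.

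*If $\tau_t\le c$, every test is nonpositive.* In this case $(\tau_i-c')^2\ge36\eta^2$ for all $i\le t$. Lemma 1 gives $V_t\ge Z_t/(1+6Z_t)\ge Z_t/5$.

*If $\tau_t\ge c+7\eta$, some test is at least $\gamma/4$.* Let $j\ge0$ be the last index with $\tau_j\le\tau_t-\eta$, and take $Z$ from Lemma 2. Take the grid point $c'\in(\tau_t-\eta,\tau_t]$. Then
$$
\sum_{i\le t}z_i(\tau_i-c')^2\le Z_j+\eta^2Z_t\le2\eta^2Z_t.
$$
So $V_t\le Z_t/10$ and $Z_t-5V_t\ge\gamma/4$.

Let $N=\eta^{-O(1)}$, with $N\ge1$, bound the number of tests. Let $p$ be a step polynomial for $(\alpha,\beta)=(0,\gamma/4)$ and $\delta=\eta/(42N)$. Form the clock with increments
$$
\frac{y_i}{2N}\sum_{\text{tests}}p(Z_i-5V_i).
$$
If $\tau_t\le c$, its value at $t$ is at most $\delta/2$. If $\tau_t\ge c+8\eta$, the indices $i\le t$ with $\tau_i\ge c+7\eta$ have $\sum y_i\ge\eta$, so its value is at least $\eta/(4N)$.

Amplify this clock with a gain in $[4N/\eta,6N/\eta]$ to obtain $U$. Lemma 1 gives both implications and $\Delta U_t\le(3N/\eta)y_t$. Each stage is $\eta$-cheap by the multiplication rule. ∎

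### Nonlinear functions of fast weights

Let $\eta=1/J$ for an integer $J\ge2$. *Ideal switches* are numbers $\bar\chi_a(t)\in[0,1]$, for $1\le a\le J$, that equal $0$ when $\tau_t\le(a-1)\eta$ and $1$ when $\tau_t\ge a\eta$. *Switches of resolution $\eta$* are sequences $\chi_a(t)$ that, on each admissible input, lie within $\eta^2$ of some ideal switches. Extend both families by the value $1$ for $a\le0$ and $0$ for $a=J+1$.

For a fast weight $Z$ and $0\le a\le J$, define
$$
\omega_a(t)=\chi_a(t)-\chi_{a+1}(t),
\qquad
Z_t^{[a]}=Z_0+\sum_{i\le t}\big(1-\chi_{a-1}(i)\big)\Delta Z_i.
$$
Each $Z^{[a]}$ is a copy of $Z$ that stops updating at a prescribed energy. The weights $\omega_a(t)$ select copies that stopped just before the current token.

To measure the error, put
$$
\rho_t=\sum_{i<t:\ \tau_i>\tau_t-3\eta}y_i.
$$
Then $\rho_t\le1$, and $\rho_t=0$ whenever $y_t\ge3\eta$. Moreover,
$$
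\sum_ty_t\rho_t=\sum_iy_i\sum_{t>i:\ \tau_t<\tau_i+3\eta}y_t\le3\eta. \tag{2}
$$

For a polynomial map $f$, let $G(Z',Z)=\int_0^1Df((1-u)Z'+uZ)\,du$. This is a polynomial of degree less than $\deg f$, and
$$
f(Z_t)-f(Z_{t-1})=G(Z_{t-1},Z_t)\Delta Z_t.
$$
We approximate $f(Z_t)$ by
$$
Y_t=f(Z_0)+\sum_{i\le t}\sum_a\omega_a(i)\,G(Z_i^{[a]},Z_i)\,\Delta Z_i. \tag{3}
$$
If the switches are polynomials of degree at most $m$ in available fast weights, the multiplication rule makes $Y$ a fast weight in $O(m+\deg f)$ further layers.

**Lemma 4 (Delay and composition).** *Let $Z$ take values in a finite-dimensional normed space, with $\|\Delta Z_t\|\le\Lambda y_t$.*

*(a) We have $\sum_a\omega_a(t)=1$, $\sum_a|\omega_a(t)|\le2$, and*
$$
\sum_a|\omega_a(t)|\,\|Z_t^{[a]}-Z_{t-1}\|\le\Lambda(\rho_t+3\eta).
$$

*(b) Suppose also that $\|Z_t\|\le2$ for all $t\ge0$, that $\Lambda\eta\le1$, and that $\|Df\|,\|D^2f\|\le B$ on the ball of radius $4$. Then*
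$$
\|\Delta Y_t\|\le2B\Lambda y_t,\qquad\|Y_t-f(Z_t)\|\le6B\Lambda^2\eta.
$$

*Proof.* (a) Use bars for quantities defined from the ideal switches. If $\bar\chi_a(t)>0$, then $\bar\chi_{a-1}(t)=1$. Hence $(\bar\omega_a(t))_a$ is a probability vector. Also,
$$
\sum_a|\omega_a-\bar\omega_a|\le2\eta,\qquad
\|Z_t^{[a]}-\bar Z_t^{[a]}\|\le\Lambda\eta^2,\qquad
\|\bar Z_t^{[a]}-Z_{t-1}\|\le\Lambda.
$$
The sum of the $\omega_a$ telescopes to one, and the first of these bounds gives $\sum_a|\omega_a|\le2$.

Suppose $\bar\omega_a(t)>0$. Then $\bar\chi_{a-1}(t)=1$ and $\tau_t<(a+1)\eta$. Therefore
$$
Z_{t-1}-\bar Z_t^{[a]}=\sum_{i<t}\bar\chi_{a-1}(i)\Delta Z_i.
$$
Every index contributing to this sum satisfies $\tau_i\ge(a-2)\eta>\tau_t-3\eta$, so its norm is at most $\Lambda\rho_t$. The weighted sum in (a) is thus at most $\Lambda(\rho_t+2\eta+2\eta^2)\le\Lambda(\rho_t+3\eta)$.

(b) We first check that $\|Z_t^{[a]}\|\le4$. For $a\le1$ it equals $Z_0$. For $a\ge2$, let $b$ be the first index with $\tau_b>(a-2)\eta$, if there is one. Before time $b$ we have $\bar Z^{[a]}=Z$. At time $b$, $\bar Z^{[a]}$ is a convex combination of $Z_{b-1}$ and $Z_b$. Later indices contribute only while $\tau_i<(a-1)\eta$, and these have $\sum y_i\le\eta$. Hence $\|Z_t^{[a]}\|\le2+\Lambda\eta+\Lambda\eta^2\le4$.

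On this ball, $G$ is bounded by $B$ and is $B$-Lipschitz in its first argument. Part (a) gives the bound on $\Delta Y_t$, and also
$$
\|\Delta Y_t-(f(Z_t)-f(Z_{t-1}))\|\le B\Lambda^2(\rho_t+3\eta)y_t.
$$
Summing over time and using (2) completes the proof. ∎

We next apply Lemma 4 to the switches themselves. Once they are fast weights, each use of (3) with quadratic $f$ takes only $O(1)$ layers.

**Lemma 5 (Switches as fast weights).** *There are $\eta$-cheap fast weights that form switches of resolution $\eta$.*

*Proof.* Apply Lemma 3 with $c=(a-1)\eta$, and with $\eta/8$ in place of $\eta$, to obtain clocks $U^a$. Let $p$ be a step polynomial for $(\alpha,\beta)=(1/14,1/7)$ and $\delta=\eta^2/2$. The sequences $p(U_t^a)$ lie within $\eta^2/2$ of ideal switches. So at every resolution we have switches that are polynomials of logarithmic degree in cheap fast weights.

Use such polynomial switches at a finer resolution $\eta'$ in (3), with $Z=U^a$ and $f=p$. In Lemma 4(b) we may take $\Lambda,B\ge1$ bounded by $\eta^{-O(1)}$. Choose $\eta'$, with $1/\eta'$ an integer bounded by $\eta^{-O(1)}$, so that $6B\Lambda^2\eta'\le\eta^2/2$. The resulting fast weights lie within $\eta^2$ of ideal switches. The degrees involved are $O(\log(1/\eta))$ and the number of monomials is $\eta^{-O(1)}$. ∎

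**Lemma 6 (The inverse as a fast weight).** *Let $n\ge\max\{1,\log\lambda\}$ be an integer and let $0\le j<w$ be a delay. There is a $2^{-n}$-cheap fast weight $\tilde R$ with*
$$
\|\tilde R_t-R_{t-j}\|\le2^{-n}\quad(t\ge0),\qquad\|\Delta\tilde R_t\|\le2^{O(n)}y_t.
$$

*Proof.* We use the product form of the Newton–Schulz iteration [5]. Give pairs of matrices the maximum of their operator norms, and define
$$
f(E,Q)=\big(E^2,\tfrac12(Q+EQ)\big).
$$
This map satisfies the hypothesis of Lemma 4(b) with $B=8$.

Start from the fast weight $(E_t,I)$, where $E_t=I-A_{t-j}/2$, so that $0\preceq E_t\preceq(1-\mu/2)I$. The exact $l$-th iterate is $(E_t^{2^l},Q_t^{(l)})$ with $Q_t^{(l)}=2^{-l}\sum_{i<2^l}E_t^i$. It lies in the unit ball, and
$$
\|2^{l-1}Q_t^{(l)}-R_{t-j}\|=\|R_{t-j}E_t^{2^l}\|\le\lambda\exp(-2^{l-1}/\lambda). \tag{4}
$$

Put $L=2n+3$ and $\eta=2^{-9L-n-1}$. Build the switches of Lemma 5 once. Then apply (3) $L$ times, at a cost of $O(1)$ layers and size $(d/\eta)^{O(1)}$ each time.

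We claim that the $l$-th computed iterate has increments of norm at most $16^ly_t$ and lies within $256^l\eta$ of the exact iterate. This holds for $l=0$. If it holds for some $l<L$, then Lemma 4(b) applies. It bounds the next increments by $16^{l+1}y_t$, and the next error is at most
$$
8\cdot256^l\eta+48\cdot256^l\eta\le256^{l+1}\eta.
$$

Let $\tilde R$ be $2^{L-1}$ times the second component of the last iterate. By (4), its error is at most $2^{9L-1}\eta+2^n\exp(-2^{n+2})\le2^{-n}$. ∎

### Proof of Proposition 1

*The case $w\ge2$.* Say that delay $j$ has *precision* $\beta$ if one layer can multiply any vector of channels by a matrix $\tilde R_t$ with $\|\tilde R_t-R_{t-j}\|\le2^{-\beta-1}$. By Lemma 6, after $O(n)$ layers all of the delays $1,\dots,w-1$ have precision $n$.

Given a vector of channels $q_t$, run the preconditioned Richardson iteration
$$
u_t\leftarrow u_t+\tilde R_t(q_t-A_{t-j}u_t)
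$$
from $u_t=0$. Each step takes two layers. Since $\|A_{t-j}\|\le2$, we have $\|I-\tilde R_tA_{t-j}\|\le2^{-\beta}$. After $m+1$ steps,
$$
\|u_t-R_{t-j}q_t\|\le\lambda2^{-(m+1)\beta}\|q_t\|. \tag{5}
$$

Two adjacent delays can be combined into a better preconditioner. The identity $R_{i-1}-R_i=R_is_is_i^\top R_{i-1}$ is a form of the Sherman–Morrison update behind the mesa-layer of [1]. It gives
$$
R_{t-j}=\lambda I-\sum_{i\le t}(R_{i-j}s_{i-j})(R_{i-j-1}s_{i-j})^\top. \tag{6}
$$
Suppose that delays $j$ and $j+1$ have precision $\beta\ge n$. Approximate the two factors in (6) using (5), and use them as the value and key of one head. The resulting matrix differs from $R_{t-j}$ by at most
$$
3\lambda^22^{-(m+1)\beta}\sum_i\|s_i\|^2\le2^{-m\beta-1},
$$
because $2^\beta\ge6\lambda^2$. So delay $j$ now has precision $m\beta$.

Doing this for all adjacent pairs takes $O(m)$ layers, multiplies the precision by $m$, and discards the largest delay. After $w-2$ such rounds, delay $1$ has precision $nm^{w-2}$. A last use of (5), with $q_t=s_t$, gives error at most $2^{-nm^{w-1}}\|s_t\|$. The total depth is $O(n+wm)$, and the size is $(dwm2^n)^{O(1)}$.

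*The case $w=1$.* Lemma 6 gives a fast weight $\tilde R_t$ within $2^{-n-1}$ of $R_t$, with $\Lambda=2^{O(n)}$. Using the switches of Lemma 5 at resolution $\eta$, output $\sum_a\omega_a(t)\tilde R_t^{[a]}s_t$. Since $\rho_t=0$ unless $y_t<3\eta$, we have $\rho_t\|s_t\|\le\sqrt{3\eta}$. By Lemma 4(a), the error is at most
$$
2^{-n-1}+\Lambda(\sqrt{3\eta}+3\eta).
$$
This is at most $2^{-n}$ for a suitable $\eta=2^{-O(n)}$. ∎

*The narrow variant for $w=3$.* Skip Lemma 6. Compute the two factors in (6) for $j=1$ by ordinary Chebyshev iteration, to relative error $2^{-2n}$. This takes $O(\sqrt\lambda\,n)$ layers with two heads each, and gives delay $1$ precision $n$. Then (5) gives error $2^{-nm}$ at depth $k=O(\sqrt\lambda\,n+m)$. Each head needs $d$ fresh coordinates, so the token dimension is $O(kd)$.

### Proof of Proposition 2

Restrict the observations to multiples of the first basis vector and keep the first output coordinate. This reduces the problem to $d=1$. Layer $\ell$ can be written as
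$$
e_t^\ell=e_t^{\ell-1}+\mathcal L_\ell(M_t^\ell)\,e_t^{\ell-1},
\qquad
M_t^\ell=\sum_{1\le i\le t}e_i^{\ell-1}(e_i^{\ell-1})^\top, \tag{7}
$$
where $\mathcal L_\ell$ is a linear map. The output therefore has degree at most $D=3^k$ in the observations.

**(a)** Take $s_1=x\in[-1/2,1/2]$ and $s_2=1/2$, and let $o(x)$ be the output at time $2$. The polynomial $1-2(\mu+x^2)o(x)$ has degree at most $D+2$. It is bounded by $3\epsilon$ on $[-1/2,1/2]$ and equals $1$ at $x=\mathrm i\sqrt\mu$. Bernstein's inequality gives
$$
1\le3\epsilon\big(2\sqrt\mu+\sqrt{1+4\mu}\big)^{D+2}\le3\epsilon\exp\big(2\sqrt\mu\,(D+2)\big),
$$
which is (a).

**(b)** *Step 1: extend the network to negative times.* For all $t\in\mathbb Z$, let $s_t=x$ if $t\equiv1\pmod w$, and let $s_t=0$ otherwise. Form the initial tokens $e_t^0$ from this periodic sequence. For $t\ge1$ they agree with the usual zero-padded tokens, because $s_i=0$ for $2-w\le i\le0$.

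Define (7) at all integer times, one layer after another, by setting
$$
M_t^\ell=-\sum_{t<i\le0}e_i^{\ell-1}(e_i^{\ell-1})^\top\qquad(t\le0). \tag{8}
$$
Nothing changes at positive times. For every $t\in\mathbb Z$ we now have $M_t^\ell-M_{t-1}^\ell=e_t^{\ell-1}(e_t^{\ell-1})^\top$.

We claim that for each $j\in\{1,\dots,w\}$, the token $e_{nw+j}^\ell$ is given by one polynomial in $(n,x)$ for all $n\in\mathbb Z$. Its degree is at most $(3^\ell-1)/2$ in $n$ and at most $3^\ell$ in $x$.

The claim holds for $\ell=0$ by periodicity. Suppose it holds at layer $\ell-1$, with degree at most $a$ in $n$. Then $M_{(n+1)w}^\ell-M_{nw}^\ell$ is a polynomial of degree at most $2a$ in $n$, on all of $\mathbb Z$. Since $M_0^\ell=0$, the matrices $M_{nw}^\ell$ and $M_{nw+j}^\ell$ are polynomials in $(n,x)$ of degree at most $2a+1$ in $n$. By (7), the next tokens have degree at most $3a+1$ in $n$, and their degree in $x$ at most triples. This proves the claim.

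Let $o(n,x)$ be the output at time $nw+1$, and put
$$
\phi(n,x)=(\mu+nx^2)\,o(n,x)-x.
$$
This polynomial has degree at most $D$ in $n$ and at most $D+2$ in $x$. For $n\ge0$, the target at time $nw+1$ is $x/(\mu+nx^2)$. Hence, for integers $n\ge0$,
$$
|\phi(n,x)|\le2\epsilon\qquad\text{if }nw+1\le T\text{ and }(n+1)x^2\le1. \tag{9}
$$

*Step 2: the degree is small at $n=-1$.* We claim that every $e_{-j}^\ell$, for $j\ge0$, has degree at most $(2k+1)^j$ in $x$. For $j=0$ this holds because $M_0^\ell=0$. For $j\ge1$, formula (8) involves only the times $-j+1,\dots,0$. By induction, $M_{-j}^\ell$ has degree at most $2(2k+1)^{j-1}$. Each layer adds at most this much to the degree of the token at time $-j$. That degree is therefore at most $1+2k(2k+1)^{j-1}\le(2k+1)^j$.

The value $n=-1$ corresponds to time $-(w-1)$. Thus the polynomial
$$
q(x):=\phi(-1,x)=(\mu-x^2)\,o(-1,x)-x
$$
satisfies
$$
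\deg q\le r,\qquad|q(\sqrt\mu)|=\sqrt\mu. \tag{10}
$$
It remains to deduce from (9) that $q$ is small.

*Step 3: extrapolation with biases.* Suppose $T>4w9^k$. Put $N=4D^2$ and fix $|x|\le1/(3D)$. Then (9) holds for $n=0,\dots,N$.

We pass from integers to reals by the argument of Ehlich and Zeller [13]. Let $K$ be the maximum of $|\phi(\cdot,x)|$ on $[0,N]$. By Markov's inequality, the derivative is bounded there by $2D^2K/N=K/2$. Every point is within $1/2$ of an integer, so $K\le2\epsilon+K/4$. Hence $K\le8\epsilon/3$.

Bernstein's inequality, with $\operatorname{arcosh}(1+2/N)\le2/\sqrt N$, now gives
$$
|q(x)|\le K\exp(2D/\sqrt N)\le8\epsilon.
$$
Apply Bernstein's inequality again, this time to $q$ on $|x|\le1/(3D)$. By (10) and $\mu\le1$,
$$
\sqrt\mu\le8\epsilon\,(6D)^r.
$$
Since $r\log(6D)=O_w(k^w)$, this is the required bound.

*Step 4: extrapolation without biases.* Suppose instead that the network is bias-free and $T>wr$. Then every monomial $n^ax^b$ occurring in a token has $a<b$. This is true initially. A product of two such monomials has $a\le b-2$, and summing over time raises $a$ by at most one. So (7) preserves the property, and $\phi$ has it too.

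Write $\phi(n,x)=\sum_b\phi_b(n)x^b$, so that $\deg\phi_b\le r$ for $b\le r$. The bound (9) holds for $n=0,\dots,r$ and $|x|\le(r+1)^{-1/2}$. For these $n$, repeated use of Markov's inequality gives
$$
|\phi_b(n)|\le2\epsilon\,\Gamma^b,\qquad\Gamma=(D+2)^2\sqrt{r+1}.
$$
For $b\le r$, the $(r+1)$-st finite difference of $\phi_b$ vanishes, so
$$
\phi_b(-1)=\sum_{n=0}^r(-1)^n\binom{r+1}{n+1}\phi_b(n).
$$
By (10), these are the only coefficients of $q$ that can be nonzero. Therefore
$$
\sqrt\mu=|q(\sqrt\mu)|\le(r+1)\,2^{r+2}\,\Gamma^r\epsilon=2^{O_w(k^w)}\epsilon.\qquad∎
$$

### Proof of Proposition 3

Suppose $1,t,\dots,t^D$ are channels. For $a,b\le D$, a head with value $t^a$, key $t^b$ and query $1$ produces $\sum_{i\le t}i^{a+b}$, which has degree exactly $a+b+1$. So one layer makes all polynomials of degree at most $2D+1$ channels. Starting from $D=0$, after $O(\log T)$ layers every function of $t\in\{1,\dots,T\}$ is a channel, by interpolation.

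Allow the constant $1$ as an additional key in the definition of a fast weight. The multiplication rule still holds, and every function of $t$ is now a fast weight. For $1\le a\le T$, set
$$
\omega_a(t)=\mathbf 1[t=a],\qquad Z_t^{[a]}=Z_0+\sum_{i\le t}\mathbf 1[i<a]\,\Delta Z_i.
$$
Then $Z_t^{[t]}=Z_{t-1}$, so (3) returns exactly $f(Z_t)$.

The iteration in Lemma 6, with delay zero, can therefore be run exactly at $O(1)$ layers per step. By (4), after $O(\log\lambda+\log\log(1/\epsilon))$ steps we have a fast weight $\tilde R_t$ within $\epsilon$ of $R_t$ for all $t\ge0$. The network outputs $\sum_a\omega_a(t)\tilde R_t^{[a]}s_t=\tilde R_{t-1}s_t$. Every layer adds size polynomial in $d$ and $T$. ∎

### Proof of the Theorem

For the upper bounds, apply Proposition 1 with
$$
m=\big\lceil(\log\tfrac1\epsilon)^{1/w}\big\rceil,\qquad n=\max\{m,\lceil\log(6\lambda^2)\rceil\}.
$$
This gives the upper bound in (ii). Taking the shallower of this network and that of Proposition 3 gives the upper bound in (i).

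For the lower bounds, Proposition 2(a) and $k\ge1$ give $\log\lambda+\log\log(1/\epsilon)=O(k)$. Whenever Proposition 2(b) applies, it then gives
$$
\log(1/\epsilon)\le\tfrac12\log\lambda+C_wk^w=O_w(k^w).
$$
If it does not apply in case (i), then $T\le4w9^k$, so $\log T=O_w(k)$. If it does not apply in case (ii), then $\log(1/\epsilon)\le T\le wr=O_w(k^w)$. In every case the stated lower bound follows. ∎
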